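\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[top=2cm, bottom=2cm, left=2.2cm, right=2.2cm]{geometry}
\usepackage{tabularx}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Mb}{\overline{M}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{An elementary proof of the bounds for local mass scaling techniques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Local mass scaling adds artificial inertia to finite elements so that explicit integrators can take longer steps. Voet, Sande and Buffa bounded its effect on every eigenfrequency for conventional scaling, two local deflation strategies and the hexahedral methods of Olovsson et al.\ and Hoffmann et al. For the last two, they also bounded the condition number of the scaled mass matrix. Their proof passes through auxiliary eigenproblems that pair the scaled mass with the unscaled one. We prove the same bounds, for the same element matrices and with the same constants, without these eigenproblems. The mass matrix is assumed symmetric positive definite and the stiffness matrix symmetric positive semidefinite. The proof uses only the spectral theorem, one test vector and the Cauchy--Schwarz inequality.
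\end{abstract}

\section{Introduction and background}
Explicit time integration is a standard tool in structural dynamics, and its cost is governed by the highest frequency of the discrete model. Let $K$ and $M$ be the stiffness and mass matrices, symmetric positive semidefinite and definite respectively, and let $\omega_1 \leq \dots \leq \omega_n$ be the eigenfrequencies. Without damping, the stability limit of the central difference method is
\begin{equation}
\label{eq:cfl}
    \Delta t_c = \frac{2}{\omega_n}.
\end{equation}
\emph{Mass scaling} relaxes this limit by replacing $M$ with a heavier matrix $\Mb=M+E$, which has lower eigenfrequencies $\overline{\omega}_i$. The scaling is \emph{local} when $E$ is assembled from element contributions. The simplest choice enlarges some diagonal entries. Local deflation adds inertia to the highest modes of each element \cite{tkachuk,gonzalez}. For hexahedra, Olovsson et al.\ \cite{olovsson2005} and later Hoffmann et al.\ \cite{hoffmann} gave explicit scaling matrices that require no modal computation. Since $\Mb$ is then no longer diagonal, its spectral condition number $\kappa(\Mb)$ matters too \cite{olovsson2006}.

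Voet, Sande and Buffa \cite{VSB} analyzed all of these methods. Their main result is stated as five corollaries with a common proof \cite[Corollaries 2.16--2.18, 2.20 and 2.22]{VSB}. For each method it gives an explicit $\theta \geq 0$ such that
\begin{equation}
\label{eq:main}
    \overline{\omega}_i \leq \omega_i \leq \sqrt{1+\theta}\;\overline{\omega}_i \quad (1 \leq i \leq n), \qquad \kappa(\Mb) \leq (1+\theta)\,\kappa(M).
\end{equation}
The last inequality is stated there for the two hexahedral methods, and noted to extend to local deflation. For eight-node elements with equal nodal masses and a scaling parameter $\beta \geq 0$ normalized as in \cite{VSB}, the constants are $\theta=\frac{8}{7}\beta$ (Olovsson et al.) and $\theta=\frac{9}{2}\beta$ (Hoffmann et al.). By \eqref{eq:cfl}, the critical time step grows by a factor between $1$ and $\sqrt{1+\theta}$.

The proof in \cite{VSB} is the only one we know. It has three stages:
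\begin{enumerate}
    \item Product inequalities for generalized eigenvalues, derived in \cite{VSBlumping} from the Courant--Fischer theorem, reduce the problem to the spectrum of the auxiliary pair $(\Mb,M)$.
    \item The theorem of Irons and Treharne \cite{irons}, proved through unassembled block diagonal matrices \cite{wathen}, reduces it further to the element pairs $(\Mb_e,M_e)$.
    \item The whole spectrum of each element pair is determined. Depending on the method, this takes a deflation theorem from \cite{VSBoutlier}, the spectrum of a rank-one update or that of a Kronecker product.
\end{enumerate}

In this note we prove \eqref{eq:main} for all five methods without forming any of these auxiliary eigenproblems. All one needs to know is that the kinetic energy added to an element lies between $0$ and $\theta$ times the original one. This can be read off once the energy is expressed through squares. In the least obvious case, that of Hoffmann et al., the added energy is a sum of nine squares per spatial direction, and the constant comes from counting their terms.

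The passage from energies to frequencies uses classical ideas, for which we claim no novelty. Lemma~\ref{lem:compare} is the monotonicity principle of Rayleigh and Weyl, with its usual proof by intersecting two subspaces \cite{ikebe,horn}. Adding element inequalities is known in preconditioning as the splitting lemma \cite{chen}; see also \cite[Lemma 2.3]{gaynutdinova}. A sum of squares is used in \cite[Section 3.1]{VSBoutlier} to compare lumped and consistent mass matrices. Our contribution is to treat the scaling matrices directly in this way and thereby shorten the whole argument.

The note is organized as follows. Section~\ref{se:scaling} contains the complete proof, first for assembled matrices (Section~\ref{se:global}) and then for local methods (Section~\ref{se:local}). Section~\ref{se:validation} checks that the hexahedral constants are attained and compares the two proofs. Section~\ref{se:conclusion} concludes.

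\section{Mass scaling}
\label{se:scaling}
We keep the notation of \cite{VSB}. The real symmetric $n \times n$ matrices that are positive semidefinite form the set $\mathcal{S}_n$, and those that are positive definite form $\mathcal{S}_n^+$. For symmetric matrices, $C \preceq B$ means that $\x^TC\x \leq \x^TB\x$ for all $\x$. For $B \in \mathcal{S}_n^+$, $\kappa(B)$ is the ratio of its largest to its smallest eigenvalue.

Let $K \in \mathcal{S}_n$ and $B \in \mathcal{S}_n^+$. By the spectral theorem for $B^{-1/2}KB^{-1/2}$, the problem $K\mathbf{u}=\lambda B\mathbf{u}$ has eigenvalues $0 \leq \lambda_1(K,B) \leq \dots \leq \lambda_n(K,B)$ and a corresponding $B$-orthonormal basis of eigenvectors $\mathbf{u}_1,\dots,\mathbf{u}_n$. Every vector is thus of the form $\x=\sum_k \xi_k \mathbf{u}_k$ with $\xi_k=\mathbf{u}_k^TB\x$, and
\begin{equation}
\label{eq:modal}
    \x^TB\x=\sum_{k=1}^n \xi_k^2, \qquad \x^TK\x=\sum_{k=1}^n \lambda_k(K,B)\,\xi_k^2.
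\end{equation}
The eigenfrequencies are $\omega_i=\sqrt{\lambda_i(K,M)}$ and $\overline{\omega}_i=\sqrt{\lambda_i(K,\Mb)}$. Apart from \eqref{eq:modal}, our only tool is the Cauchy--Schwarz inequality in the form
\begin{equation}
\label{eq:cs}
    0 \leq (t_1+\dots+t_k)^2 \leq k\,(t_1^2+\dots+t_k^2).
\end{equation}

\subsection{Global mass scaling}
\label{se:global}
We first compare two mass matrices, regardless of how they were built.

\begin{lemma}
\label{lem:compare}
Let $K \in \mathcal{S}_n$, $B,C \in \mathcal{S}_n^+$ and $c>0$. If $C \preceq cB$, then $\lambda_i(K,B) \leq c\,\lambda_i(K,C)$ for $1 \leq i \leq n$.
\end{lemma}
\begin{proof}
The last $n-i+1$ eigenvectors of $(K,B)$ and the first $i$ eigenvectors of $(K,C)$ span two subspaces whose dimensions add up to $n+1$. These subspaces share a vector $\x \neq \mathbf{0}$. By \eqref{eq:modal},
\begin{equation*}
    \lambda_i(K,B)\,\x^TB\x \leq \x^TK\x \leq \lambda_i(K,C)\,\x^TC\x \leq c\,\lambda_i(K,C)\,\x^TB\x. \qedhere
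\end{equation*}
\end{proof}

\subsection{Local mass scaling}
\label{se:local}
\subsubsection{Preliminaries}
Each element $e=1,\dots,N$ has a mass matrix $M_e \in \mathcal{S}_m^+$ and a symmetric scaled mass matrix $\Mb_e=M_e+E_e$. The global matrices are
\begin{equation*}
    M=\sum_{e=1}^N L_e^TM_eL_e, \qquad \Mb=\sum_{e=1}^N L_e^T\Mb_eL_e.
\end{equation*}
In the standard assembly, $L_e \in \mathbb{R}^{m \times n}$ extracts the $m$ distinct degrees of freedom of the element. We allow any real matrices $L_e$, which also covers homogeneous Dirichlet conditions. From now on we assume that $M \in \mathcal{S}_n^+$, and $K \in \mathcal{S}_n$ is arbitrary.

\begin{theorem}
\label{th:main}
Let $0<a \leq b$ and suppose that $aM_e \preceq \Mb_e \preceq bM_e$ for every $e$. Then $\Mb \in \mathcal{S}_n^+$ and
\begin{equation}
\label{eq:general}
    a\,\overline{\omega}_i^2 \leq \omega_i^2 \leq b\,\overline{\omega}_i^2 \quad (1 \leq i \leq n), \qquad \kappa(\Mb) \leq \frac{b}{a}\,\kappa(M).
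\end{equation}
In particular, \eqref{eq:main} holds whenever
\begin{equation}
\label{eq:local}
    0 \preceq E_e \preceq \theta M_e \quad \text{for every } e.
\end{equation}
\end{theorem}
\begin{proof}
Evaluating the element inequalities at $L_e\x$ and adding them gives $aM \preceq \Mb \preceq bM$. Lemma~\ref{lem:compare}, applied to $M \preceq a^{-1}\Mb$ and to $\Mb \preceq bM$, gives the frequency bounds. These hold for every $K$, so we may take $K=I$. The squared frequencies are then the reciprocals of the eigenvalues of the mass matrix, whence
\begin{equation*}
    \kappa(\Mb)=\frac{\overline{\omega}_n^2}{\overline{\omega}_1^2} \leq \frac{\omega_n^2/a}{\omega_1^2/b}=\frac{b}{a}\,\kappa(M).
\end{equation*}
The last assertion is the case $a=1$, $b=1+\theta$.
\end{proof}

\begin{remark}
By \eqref{eq:general}, $\omega_i$ and $\overline{\omega}_i$ vanish together. When they do not, division gives the ratios used in \cite{VSB}. The intermediate estimates of that paper are also recovered. By \eqref{eq:modal}, for any $\Mb_e \in \mathcal{S}_m^+$ we may take $a=\min_e \lambda_1(\Mb_e,M_e)$ and $b=\max_e \lambda_m(\Mb_e,M_e)$. The choice $K=\Mb$ then shows that the spectrum of $(\Mb,M)$ lies in $[a,b]$. Treating the whole mesh as one element gives \eqref{eq:general} with $a=\lambda_1(\Mb,M)$ and $b=\lambda_n(\Mb,M)$.
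\end{remark}

It remains to check \eqref{eq:local} for each method.

\subsubsection{Conventional mass scaling}
Here $M_e=\diag(\mu_1,\dots,\mu_m)$, and the entries with indices in a set $J_e$ are multiplied by $\alpha>1$.

\begin{corollary}[{\cite[Corollary 2.16]{VSB}}]
Conventional mass scaling satisfies \eqref{eq:main} with $1+\theta=\alpha$.
\end{corollary}
\begin{proof}
The form $\x^TE_e\x=(\alpha-1)\sum_{j \in J_e}\mu_jx_j^2$ lies between $0$ and $(\alpha-1)\,\x^TM_e\x$.
\end{proof}

\subsubsection{Local deflation}
Let $K_e \in \mathcal{S}_m$ be the element stiffness matrix. Write $\lambda_{k,e}=\omega_{k,e}^2$ for the eigenvalues of $(K_e,M_e)$ in ascending order, and $\mathbf{u}_{k,e}$ for its $M_e$-orthonormal eigenvectors. Local deflation of rank $0<r<m$ is defined by
\begin{equation*}
    E_e=\sum_{k>m-r} g_{k,e}\,(M_e\mathbf{u}_{k,e})(M_e\mathbf{u}_{k,e})^T.
\end{equation*}
The first strategy sets $g_{k,e}=\alpha>0$. The second sets $g_{k,e}=\lambda_{k,e}/\lambda_{m-r,e}-1$ and is defined when $\lambda_{m-r,e}>0$ for every $e$.

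\begin{corollary}[{\cite[Corollaries 2.17 and 2.18]{VSB}}]
The first strategy satisfies \eqref{eq:main} with $\theta=\alpha$. The second, when defined, satisfies it with $\sqrt{1+\theta}=\max_e \omega_{m,e}/\omega_{m-r,e}$.
\end{corollary}
\begin{proof}
In both cases $0 \leq g_{k,e} \leq \theta$. With $\xi_k=\mathbf{u}_{k,e}^TM_e\x$, the form $\x^TE_e\x=\sum_{k>m-r}g_{k,e}\,\xi_k^2$ therefore lies between $0$ and $\theta\sum_{k=1}^m\xi_k^2=\theta\,\x^TM_e\x$.
\end{proof}

\subsubsection{Method of [Olovsson et al., 2005]}
For an eight-node hexahedron of mass $m_e>0$, let $M_e=I_3 \otimes \mathrm{M}_e$ with $\mathrm{M}_e=\frac{m_e}{8}I_8$, and let $E_e=I_3 \otimes \mathrm{E}_e$. Both matrices consist of three identical diagonal blocks, one per spatial direction, so it suffices to check \eqref{eq:local} on one block. The method of \cite{olovsson2005} takes
\begin{equation*}
    \mathrm{E}_e=\frac{\beta m_e}{56}\,(8I_8-\mathbf{e}\mathbf{e}^T), \qquad \mathbf{e}=(1,\dots,1)^T, \quad \beta \geq 0.
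\end{equation*}

\begin{corollary}[{\cite[Corollary 2.20]{VSB}}]
\label{cor:olovsson}
The method of Olovsson et al.\ satisfies \eqref{eq:main} with $\theta=\frac{8}{7}\beta$.
\end{corollary}
\begin{proof}
By \eqref{eq:cs}, the number $8\|\x\|_2^2-(x_1+\dots+x_8)^2$ lies between $0$ and $8\|\x\|_2^2$. Multiplying by $\beta m_e/56$ gives $0 \leq \x^T\mathrm{E}_e\x \leq \frac{8}{7}\beta\,\x^T\mathrm{M}_e\x$.
\end{proof}

\begin{remark}
\label{rem:explicit}
In the standard assembly, $M$ is diagonal. If a node belongs to at most $p_{\max}$ elements, each diagonal entry is a sum of between $1$ and $p_{\max}$ of the numbers $m_e/8$. Corollary~\ref{cor:olovsson} therefore also gives the explicit estimate of \cite[Remark 2.21]{VSB},
\begin{equation*}
    \kappa(\Mb) \leq p_{\max}\Big(1+\frac{8}{7}\beta\Big)\frac{\max_e m_e}{\min_e m_e}.
\end{equation*}
\end{remark}

\subsubsection{Method of [Hoffmann et al., 2023]}
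The element mass matrix and the block structure are the same as above. With the normalization adopted in \cite{VSB}, the method of \cite{hoffmann} takes
\begin{equation*}
    \mathrm{E}_e=\frac{\beta m_e}{32}
    \begin{pmatrix} G & -G \\ -G & G \end{pmatrix},
    \qquad
    G=\begin{pmatrix}
        4 & 2 & 1 & 2 \\
        2 & 4 & 2 & 1 \\
        1 & 2 & 4 & 2 \\
        2 & 1 & 2 & 4
    \end{pmatrix},
    \qquad \beta \geq 0.
\end{equation*}

\begin{corollary}[{\cite[Corollary 2.22]{VSB}}]
\label{cor:hoffmann}
With this normalization, the method of Hoffmann et al.\ satisfies \eqref{eq:main} with $\theta=\frac{9}{2}\beta$.
\end{corollary}
\begin{proof}
Let $\mathbf{d} \in \mathbb{R}^4$ have entries $d_j=x_j-x_{j+4}$, so that $\x^T\mathrm{E}_e\x=\frac{\beta m_e}{32}\,\mathbf{d}^TG\mathbf{d}$. With the convention $d_5=d_1$,
\begin{equation}
\label{eq:squares}
    \mathbf{d}^TG\mathbf{d}=\sum_{j=1}^4 d_j^2+\sum_{j=1}^4 (d_j+d_{j+1})^2+(d_1+d_2+d_3+d_4)^2.
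\end{equation}
Indeed, each index occurs in four of these squares, two cyclically adjacent indices share two of them, and two opposite indices share one. Applying \eqref{eq:cs} to each square, and then to each $d_j$, gives
\begin{equation*}
    0 \leq \mathbf{d}^TG\mathbf{d} \leq (1+4+4)\,\|\mathbf{d}\|_2^2 \leq 18\,\|\x\|_2^2.
\end{equation*}
Multiplying by $\beta m_e/32$ gives $0 \leq \x^T\mathrm{E}_e\x \leq \frac{9}{2}\beta\,\x^T\mathrm{M}_e\x$.
\end{proof}

\begin{remark}
The nine squares in \eqref{eq:squares} belong to the four transverse edges of the hexahedron, its four lateral faces and the hexahedron itself. A node lies on one such edge, on two such faces and in the hexahedron, and counting their nodes gives $2+4+4+8=18$. This count does not depend on the symmetries that make the element spectrum explicit. Suppose that $M_e=\diag(\mu_1,\dots,\mu_m)$ and $\x^TE_e\x=\sum_F w_F\big(\sum_{j \in F}\pm x_j\big)^2$ for any index sets $F$, signs and weights $w_F \geq 0$. Then \eqref{eq:cs} gives $0 \preceq E_e \preceq \theta M_e$ with $\theta=\max_j \mu_j^{-1}\sum_{F \ni j}w_F|F|$.
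\end{remark}

\section{Validation}
\label{se:validation}
The proof is now complete, and nothing in it depends on this section. Numerical experiments on the same bounds can be found in \cite[Section 3]{VSB}.

\subsection{Sharpness}
The constants of Corollaries~\ref{cor:olovsson} and~\ref{cor:hoffmann} can be tested by hand on a single unconstrained element. Let $\z \in \mathbb{R}^{24}$ equal $(1,1,1,1,-1,-1,-1,-1)^T$ in each spatial direction. These eight entries add up to $0$ and each row of $G$ adds up to $9$, so $\Mb\z=(1+\theta)M\z$ for both methods. On constant vectors, $\Mb$ and $M$ agree. Since $M$ is a multiple of the identity, $\kappa(\Mb)/\kappa(M) \geq 1+\theta$, and equality holds by \eqref{eq:main}.

For the rank-one test matrix $K=\z\z^T$, the vector $\z$ is the highest mode of both $(K,M)$ and $(K,\Mb)$, and $\omega_n=\sqrt{1+\theta}\;\overline{\omega}_n$. Neither constant can therefore be lowered under our hypotheses, in agreement with the element spectra computed in \cite{VSB}.

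\subsection{Summary}
Both proofs start from the spectral theorem and deduce global bounds from element information. The table lists what else they require. Statement numbers in the middle column refer to \cite{VSB}.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{lXl}
\hline
Step & Proof in \cite{VSB} & This note \\
\hline
Frequencies & Product inequalities (Theorem 2.12), from the min-max and max-min principles & One test vector \\
Assembly & Irons--Treharne theorem (Theorem 2.15) & Addition of inequalities \\
Condition number & Bound by the condition number of the pair $(\Mb,M)$ (Corollary 2.13) & The case $K=I$ \\
Local deflation & Spectrum of a deflated pair (Theorem 2.10) & Definition of $E_e$ \\
Olovsson et al. & Spectrum of a rank-one update & Inequality \eqref{eq:cs} \\
Hoffmann et al. & Spectrum of $G$ and of a Kronecker product & \eqref{eq:squares} and \eqref{eq:cs} \\
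Remark~\ref{rem:explicit} & Fried's bounds \cite{fried} (Lemma 2.14) & $M$ is diagonal \\
\hline
\end{tabularx}
\end{center}

\section{Conclusion}
\label{se:conclusion}
The frequency, time step and condition number bounds of Voet, Sande and Buffa for the five local methods all follow from the element inequality $0 \preceq E_e \preceq \theta M_e$. For conventional scaling and local deflation, this inequality is immediate from the definition. For the two hexahedral methods, it is the Cauchy--Schwarz inequality for sums of nodal values. The bounds themselves are unchanged, but their proof no longer needs the auxiliary eigenproblems or the theorems used to analyze them.

\end{document}
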